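# A Short Proof that Local-Effect Progression Preserves Aligned Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ponomaryov and Soutchanski proved that progression in a local-effect basic action theory preserves decomposability of a first-order initial theory and inseparability of its components. The components must share no fluents and must be aligned with groups of successor state axioms. The shared signature is enlarged by the constants of the action and the symbols common to the groups. We give a short proof of this theorem under the same hypotheses. Once all symbols other than fluents are interpreted, an action is a function on states, and progression takes the image of a set of states under this function. Decomposability follows because a coordinatewise function maps a product onto a product. Inseparability follows because a set is empty exactly when its image is.

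## 1 Introduction

A large theory is easier to query when it is split into parts with few common symbols. Two notions from research on modularity make this precise. A theory is Δ-decomposable if it is equivalent to a union of components that share only the signature Δ [5, 10]. The components are Δ-inseparable if they have the same consequences in Δ [6].

In the situation calculus, decomposition was studied by Amir [1, 2], who partitions the whole action theory and passes messages between the parts. Ponomaryov and Soutchanski [11, 12] decompose only the initial theory, and ask whether the two properties survive its progression through an action. Their main theorem, Theorem 4.5 of [12], gives sufficient conditions for local-effect theories. It is the subject of this paper.

Their proof, the only one we know of, follows the three stages in which a progression is computed: instances of the successor state axioms are added, old values are forgotten, and two situations are identified. Forgetting is distributed over the components by their Corollary 3.10, which rests on three further propositions. Inseparability is then carried through each stage in turn, with one model construction for the first stage and two more for the last.

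We treat the three stages as a single operation. One lemma, applied to the whole theory and to each component, says that this operation takes the image of a set of states. Both conclusions then follow from elementary facts about images. We use none of the lemmas of [12], and the proof depends on no other cited result.

The ingredients have precedents. Updating a set of states by taking its image is the semantics of logical filtering [3], and it is also what the second-order progression formula of Lin and Reiter [8] expresses. First-order progression for local effects is due to Vassos, Lakemeyer and Levesque [14]. Liu and Lakemeyer [9] obtained it by forgetting the finitely many atoms that can change (see [4] for a recent account). Our Lemma 4.2 is a semantic form of their observation. The new components, and the way successor state axioms are assigned to them, are those of [12]. Our contribution is the shorter argument that these components have the required properties.

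Section 2 fixes the definitions, and Section 3 gives an explicit formula for forgetting. Section 4 contains the proof, and Section 5 a summary.

## 2 Background

### 2.1 Conventions and Notation

We work in many-sorted first-order logic with equality. A *theory* $T$ is a set of sentences, and $\mathrm{sig}(T)$ is the set of its non-logical symbols. For finitely many theories we put
$$U_1\vee\dots\vee U_n=\{\varphi_1\vee\dots\vee\varphi_n \mid \varphi_i\in U_i\}.$$
A structure satisfies this theory iff it satisfies some $U_i$. We write $\mathrm{Taut}(\Delta)$ for a set of valid sentences with signature Δ.

### 2.2 Decomposability and Inseparability

**Definition 2.1 (Δ-decomposition).** A family $\{T_j\}_{j\in J}$ of at least two theories is a *Δ-decomposition* of $T$ if

- $\mathrm{sig}(T_j)\cap\mathrm{sig}(T_l)=\Delta$ for $j\neq l$, and $\mathrm{sig}(T_j)\neq\Delta$ for all $j$;
- $\bigcup_j\mathrm{sig}(T_j)=\mathrm{sig}(T)$;
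- $T\equiv\bigcup_j T_j$.

The definition forces $\Delta\subseteq\mathrm{sig}(T)$. If some symbols of Δ are absent from $T$, it is applied to $T\cup\mathrm{Taut}(\Delta)$. This convention is implicit in [12], where the components are also padded with tautologies.

**Definition 2.2 (Δ-inseparability).** Two theories are *Δ-inseparable* if they entail the same sentences $\varphi$ with $\mathrm{sig}(\varphi)\subseteq\Delta$.

### 2.3 The Situation Calculus

The language [13] has sorts for objects, actions and situations. The initial situation is $S_0$, and $do(a,s)$ is the result of action $a$ in situation $s$. A *fluent* is a predicate with object arguments and one final situation argument. A signature without fluents is *fluent-free*.

A formula is *uniform* in a situation term $S$ if all its fluents have situation argument $S$, and it contains no quantifiers over situations, no equalities between situations, and neither of the predicates $Poss$ and $\preceq$.

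A *basic action theory* $\mathcal D$ consists of foundational axioms, precondition axioms, unique name axioms $\mathcal D_{una}$, an initial theory $\mathcal D_{S_0}$ uniform in $S_0$, and a set $\mathcal D_{ss}$ of *successor state axioms* (SSAs). As in the theorem of [12], $\mathcal D_{ss}$ is finite. Each fluent $F$ of $\mathcal D$ has one SSA,
$$F(\bar x,do(a,s))\leftrightarrow\gamma_F^+\vee\bigl(F(\bar x,s)\wedge\neg\gamma_F^-\bigr),$$
whose free variables are universally quantified. Here $\gamma_F^+$ and $\gamma_F^-$ are disjunctions of formulas $\exists\bar y\,(a=A'(\bar t)\wedge\phi(\bar x,\bar y,s))$, with $\phi$ uniform in $s$. The theory is *local-effect* if, in every such disjunct, each variable of $\bar x$ is an entry of $\bar t$.

Fix a local-effect theory $\mathcal D$ and a ground action $\alpha=A(\bar c)$, where $\bar c=\langle c_1,\dots,c_k\rangle$ is a tuple of constants. Put $S_\alpha=do(\alpha,S_0)$.

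On the right-hand side of the SSA for $F$, substitute $\alpha$ for $a$ and $S_0$ for $s$. Then apply unique names for actions: replace $A(\bar c)=A'(\bar t)$ by $\bar c=\bar t$ if $A'$ is $A$, and by *false* otherwise. Call the result $\Phi_F(\bar x)$. Every surviving disjunct of $\gamma_F^\pm$ now has a conjunct $\bar x=\bar d$, where the entries of $\bar d$ are among $c_1,\dots,c_k$. Let $\Omega$ be the finite set of all atoms $F(\bar d,S_0)$ that arise in this way.

We use two properties of $\Phi_F$, both immediate from the construction.

- **(P1)** $\Phi_F$ is uniform in $S_0$. Each of its symbols is $S_0$, one of $c_1,\dots,c_k$, or a symbol other than $do$ from the SSA for $F$.
- **(P2)** In any structure, if $\bar x\neq\bar d$ for all $F(\bar d,S_0)\in\Omega$, then $\Phi_F(\bar x)\leftrightarrow F(\bar x,S_0)$.

Eliminating the quantifiers $\exists\bar y$ by substitution, as in [12], affects neither property.

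**Example 1.** Let $\mathcal D_{S_0}$ be the union of $T_1=\{\forall x\,\neg F(x,S_0)\}$ and $T_2=\{\forall x\,\neg G(x,S_0)\}$, and let the SSAs be
$$F(x,do(a,s))\leftrightarrow\exists y\,(a=A(x,y))\vee\exists y\,(a=A(y,x)\wedge F(y,s))\vee F(x,s),$$
$$G(x,do(a,s))\leftrightarrow G(x,s).$$
For $\alpha=A(c,d)$ we get $\Omega=\{F(c,S_0),F(d,S_0)\}$ and
$$\Phi_F(x)\equiv\ x=c\vee(x=d\wedge F(c,S_0))\vee F(x,S_0).$$

## 3 Properties of Forgetting

The result of *forgetting* Ω in a theory $U$ is a theory $\mathrm{forget}(U,\Omega)$ whose models are the structures that agree with some model of $U$ outside Ω, that is, everywhere except possibly on the atoms of Ω [7]. As in [9, 12], $F(\cdot,S_0)$ and $F(\cdot,S_\alpha)$ count here as separate relations, since the two situations are distinct.

We recall the explicit formula for forgetting [7, 9], with its proof. Let $V\subseteq\Omega$. For a structure $M$, obtain $M^V$ by first making all atoms of Ω false and then making those of $V$ true. For a formula $\varphi$, obtain $\varphi^V$ by replacing each atom $F(\bar r,S_0)$ with
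$$\Bigl(F(\bar r,S_0)\wedge\bigwedge_{F(\bar d,S_0)\in\Omega}\bar r\neq\bar d\Bigr)\ \vee\bigvee_{F(\bar d,S_0)\in V}\bar r=\bar d .$$
Put $U^V=\{\varphi^V\mid\varphi\in U\}$. Distinct constants are allowed to denote the same object.

**Lemma 3.1 (Forgetting by cases).**

(a) $M\models\varphi^V$ iff $M^V\models\varphi$.

(b) The structures $M^V$, for $V\subseteq\Omega$, are exactly those that agree with $M$ outside Ω.

Hence we may take $\mathrm{forget}(U,\Omega)=\bigvee_{V\subseteq\Omega}U^V$.

*Proof.* By construction, (a) holds for atoms under every assignment, so it holds for all formulas. Each $M^V$ agrees with $M$ outside Ω. Conversely, if $N$ does, then $N=M^V$ for the set $V$ of atoms of Ω that are true in $N$. ∎

## 4 Properties of Progression

**Definition 4.1 (Local-effect progression).** Let
$$\mathcal D_{ss}[\Omega]=\{F(\bar d,S_\alpha)\leftrightarrow\Phi_F(\bar d)\mid F(\bar d,S_0)\in\Omega\}.$$
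The theory $\mathcal D_{S_\alpha}$ is obtained from $\mathrm{forget}(\mathcal D_{S_0}\cup\mathcal D_{ss}[\Omega],\Omega)$ by setting the situation argument of every fluent to $S_\alpha$. Setting it to $S_0$ instead gives $\mathcal D_{S_\alpha}(S_0/S_\alpha)$.

This is the progression constructed by Liu and Lakemeyer [9, Theorem 3.6], with $\mathcal D_{una}$ left in the background. The theorem of [12] is a statement about this particular theory.

We apply the same construction to parts of the initial theory. Call a theory $T$ *closed* if it is uniform in $S_0$ and the SSA for each fluent of $T$ mentions only fluents of $T$. For such $T$, let $\Omega_T$ consist of the atoms of Ω whose fluents occur in $T$, and put
$$\mathrm{Prog}(T)=\bigvee_{V\subseteq\Omega_T}\Bigl(T^V\cup\{F(\bar d,S_0)\leftrightarrow\Phi_F(\bar d)^V\mid F(\bar d,S_0)\in\Omega_T\}\Bigr).\tag{1}$$
If all fluents of $\mathcal D$ occur in $\mathcal D_{S_0}$, then $\mathcal D_{S_0}$ is closed, and Lemma 3.1 gives $\mathrm{Prog}(\mathcal D_{S_0})=\mathcal D_{S_\alpha}(S_0/S_\alpha)$.

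The substitutions in (1) delete no symbols and insert only constants from $\Omega_T$. Therefore
$$\mathrm{sig}(\mathrm{Prog}(T))=\mathrm{sig}(T)\cup\bigcup_{F(\bar d,S_0)\in\Omega_T}\mathrm{sig}\bigl(F(\bar d,S_0)\leftrightarrow\Phi_F(\bar d)\bigr).\tag{2}$$

The *base* of a structure consists of its domains and its interpretations of all symbols other than fluents. Fix a base $B$. A *$T$-state* $X$ over $B$ gives a value to the relation $F(\cdot,S_0)$ for each fluent $F$ of $T$. Together, $B$ and $X$ determine the truth of every sentence that is uniform in $S_0$ and has no other fluents.

Write $[T]_B$ for the set of $T$-states that satisfy $T$. If $T$ is closed, then $\mathrm{Prog}(T)$ has the same fluents as $T$, and α defines a function $u_T$ on $T$-states:
$$F(\bar o,S_0)\text{ holds in }u_T(X)\quad\text{iff}\quad\Phi_F(\bar o)\text{ holds in }X,$$
for all tuples $\bar o$ of objects.

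**Lemma 4.2 (Progression is an image).** For every closed theory $T$ and every base $B$,
$$[\mathrm{Prog}(T)]_B=u_T([T]_B).$$

*Proof.* By Lemma 3.1(a), a state $Y$ satisfies the disjunct of (1) indexed by $V$ iff $Y^V$ satisfies $T$ and $Y$ agrees with $u_T(Y^V)$ on $\Omega_T$. So, by Lemma 3.1(b), $Y$ satisfies $\mathrm{Prog}(T)$ iff there is $X\in[T]_B$ such that $Y$ agrees with $X$ outside $\Omega_T$ and with $u_T(X)$ on $\Omega_T$. By (P2), $X$ and $u_T(X)$ agree outside $\Omega_T$. Hence these two requirements say exactly that $Y=u_T(X)$. ∎

We can now prove the theorem. Its conditions ensure that each component is closed, so that the action changes the state of each component separately. The components $T_j$ are called $D'_j$ in [12].

**Theorem 4.3 (Preservation of components; Theorem 4.5 in [12]).** Let $\mathcal D$ be a local-effect basic action theory with a first-order initial theory, and let $\alpha=A(c_1,\dots,c_k)$ be a ground action. Let $\Delta_1,\Delta_2$ be fluent-free signatures not containing $do$, and put $\Delta=\Delta_1\cup\Delta_2\cup\{c_1,\dots,c_k\}$. Assume:

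- **(C1)** $\mathcal D_{ss}=\bigcup_{i\in I}D_i$, where $I\neq\varnothing$ and $\mathrm{sig}(D_m)\cap\mathrm{sig}(D_n)\subseteq\Delta_1\cup\{do\}$ for $m\neq n$;
- **(C2)** $\mathcal D_{S_0}$ has a $\Delta_2$-decomposition $\{T_j\}_{j\in J}$ into finite theories uniform in $S_0$, with $\mathrm{sig}(T_j)\not\subseteq\Delta$ for all $j$;
- **(C3)** every fluent of $\mathcal D_{ss}$ occurs in $\mathcal D_{S_0}$;
- **(C4)** for each $i\in I$ there is $f(i)\in J$ with $\mathrm{sig}(D_i)\cap\mathrm{sig}(\mathcal D_{S_0})\subseteq\mathrm{sig}(T_{f(i)})$.

Then $\mathcal D_{S_\alpha}(S_0/S_\alpha)$ is Δ-decomposable, with components $\mathrm{Prog}(T_j)\cup\mathrm{Taut}(\Delta)$. If the $T_j$ are pairwise Δ-inseparable, then so are these components.

*Proof.* By (C3), the theory to be decomposed is $P=\mathrm{Prog}(\mathcal D_{S_0})$.

**1) Signatures.** Put $\Sigma_j=\mathrm{sig}(T_j)\cup\bigcup_{f(i)=j}\mathrm{sig}(D_i)$. By (C4), $\Sigma_j\cap\mathrm{sig}(\mathcal D_{S_0})=\mathrm{sig}(T_j)$. Thus, for $j\neq l$, a symbol of $\Sigma_j\cap\Sigma_l$ is shared by $T_j$ and $T_l$ if it occurs in $\mathcal D_{S_0}$, and by two different groups $D_i$ otherwise. Hence
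$$\Sigma_j\cap\Sigma_l\subseteq\Delta_1\cup\Delta_2\cup\{do\}.\tag{3}$$
In particular, no fluent lies in two of the $\Sigma_j$. So the SSA for a fluent of $T_j$ belongs to a group $D_i$ with $f(i)=j$. By (C3) and (C4), all fluents of that group occur in $T_j$. Thus $T_j$ is closed.

Put $P_j=\mathrm{Prog}(T_j)$. Note that $T_j$ contains $S_0$ whenever it contains a fluent. So (2) and (P1) give
$$\mathrm{sig}(T_j)\subseteq\mathrm{sig}(P_j)\subseteq(\Sigma_j\setminus\{do\})\cup\{c_1,\dots,c_k\},\qquad\bigcup_j\mathrm{sig}(P_j)=\mathrm{sig}(P).$$
By (3), the $P_j$ share only symbols of Δ, and by (C2) each has a symbol outside Δ. After $\mathrm{Taut}(\Delta)$ is added, the signature conditions of Definition 2.1 hold.

**2) Equivalence.** Fix a base $B$, and write $u$ for $u_{\mathcal D_{S_0}}$ and $u_j$ for $u_{T_j}$. Each fluent occurs in exactly one $T_j$, so a $\mathcal D_{S_0}$-state is a tuple $(X_j)_{j\in J}$ of $T_j$-states. (A component without fluents has just one state, the empty one.) We have $[\mathcal D_{S_0}]_B=\prod_j[T_j]_B$ by (C2). Since the $T_j$ are closed, $u$ sends $(X_j)_j$ to $(u_j(X_j))_j$. By Lemma 4.2,
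$$[P]_B=u\Bigl(\prod_j[T_j]_B\Bigr)=\prod_j u_j([T_j]_B)=\prod_j[P_j]_B .$$
As $B$ was arbitrary, $P\equiv\bigcup_jP_j$.

**3) Inseparability.** The set $[P_j]_B=u_j([T_j]_B)$ is empty iff $[T_j]_B$ is empty. So the models of $P_j$ and the models of $T_j$ have the same bases. Since Δ is fluent-free, the truth of a Δ-sentence depends only on the base. Hence $P_j$ and $T_j$ entail the same Δ-sentences, and inseparability passes from the $T_j$ to the new components. ∎

Step 3 shows more than the theorem asks. The models of $P_j$ and $T_j$ have the same reducts to every fluent-free signature. So if the models of all the $T_j$ have the same reducts to Δ, which is *semantic* Δ-inseparability [6], then the same is true of the $P_j$.

One point about Definition 4.1 needs care. Like the definition in [12], it leaves equalities between object constants unevaluated. The worked example and formula (∗) of [12] go on to evaluate them by unique names. This can destroy inseparability.

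**Example 1 (continued).** Conditions (C1)–(C4) hold with $\Delta_1=\varnothing$ and $\Delta_2=\{S_0\}$, so $\Delta=\{S_0,c,d\}$. Both $T_1$ and $T_2$ have a model over every base, so they are Δ-inseparable. By Lemma 4.2,
$$P_1\equiv\forall x\,(F(x,S_0)\leftrightarrow x=c),\qquad P_2\equiv T_2 .$$
If $d=c$ is replaced by *false* in $\Phi_F(d)$, the first component entails $F(c,S_0)\wedge\neg F(d,S_0)$. It then entails the Δ-sentence $c\neq d$, which the second component does not.

If one prefers to evaluate the equalities among $c_1,\dots,c_k$, it suffices to add the corresponding unique name axioms to the progression and to every component. Let ν be their conjunction. In its presence, the evaluated and unevaluated theories are equivalent. Moreover, ν is a Δ-sentence, and $P_j\cup\{\nu\}\models\varphi$ iff $P_j\models\nu\to\varphi$. So both conclusions of Theorem 4.3 carry over.

## 5 Summary and Future Work

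We have proved the preservation theorem of [12] under its original hypotheses. After a check of signatures, both conclusions follow from Lemma 4.2. The table compares the two proofs.

| Property | Argument in [12] | Argument here |
|---|---|---|
| The new components axiomatize the progression | A criterion for distributing forgetting over unions | A coordinatewise function maps a product onto a product |
| The new components are inseparable | Separate arguments for adding instances of SSAs, forgetting, and identifying situations | A set is empty iff its image is empty |

Locality of effects is needed only to obtain a first-order theory that defines the image and has a controlled signature. It would be natural to look for analogues of Lemma 4.2 and of (2) for the normal and acyclic actions discussed in [4]. We have not pursued this here.

## References

1. E. Amir. (De)composition of situation calculus theories. In *AAAI*, pages 456–463, 2000.
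2. E. Amir. Projection in decomposed situation calculus. In *KR*, pages 315–326, 2002.
3. E. Amir and S. Russell. Logical filtering. In *IJCAI*, 2003.
4. J. Claßen and D. Liu. On the size complexity and decidability of first-order progression. arXiv:2605.12691, 2026.
5. B. Konev, C. Lutz, D. Ponomaryov, and F. Wolter. Decomposing description logic ontologies. In *KR*, 2010.
6. B. Konev, C. Lutz, D. Walther, and F. Wolter. Formal properties of modularisation. In *Modular Ontologies*, LNCS 5445, pages 25–66. Springer, 2009.
7. F. Lin and R. Reiter. Forget it! In *AAAI Fall Symposium on Relevance*, pages 154–159, 1994.
8. F. Lin and R. Reiter. How to progress a database. *Artificial Intelligence*, 92:131–167, 1997.
9. Y. Liu and G. Lakemeyer. On first-order definability and computability of progression for local-effect actions and beyond. In *IJCAI*, pages 860–866, 2009.
10. D. Ponomaryov. On decomposability in logical calculi. *Bulletin of the Novosibirsk Computing Center*, 28:111–120, 2008.
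11. D. Ponomaryov and M. Soutchanski. Progression of decomposed situation calculus theories. In *AAAI*, 2013.
12. D. Ponomaryov and M. Soutchanski. Progression of decomposed local-effect action theories. *ACM Transactions on Computational Logic*, 18(2), Article 16, 2017. Statement numbers refer to arXiv:1705.04712.
13. R. Reiter. *Knowledge in Action*. MIT Press, 2001.
14. S. Vassos, G. Lakemeyer, and H. J. Levesque. First-order strong progression for local-effect basic action theories. In *KR*, 2008.
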